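# The Price of Greediness: A Length–Treewidth Trade-off for Existential Rule Derivations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy derivations, and derivations whose derivation graph reduces to a forest, serve as normal forms for existential rules. We determine what they cost for constraint queries over unordered databases. If non-colourability by a finite template is not expressible in Datalog, then every **gbts**, **wgbts**, **cdgs** or **wcdgs** rule set expressing it needs derivations of length $2^{\Omega(n)}$ on an infinite family of databases with $n$ constants. Length $2^{O(n)}$ is always attainable. The lower bound applies to unsolvability of linear equations modulo 2, which five rules with finite universal models prove in $O(n^2)$ steps. It follows from an unconditional trade-off, valid for arbitrary rule sets, between the length of a derivation and the treewidth of its nulls. For linear equations, polynomial length is possible with treewidth $O(n^\varepsilon)$ on the nulls for each fixed $\varepsilon>0$, but not with treewidth $n^{o(1)}$.

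## 1 Introduction

Existential rules extend Datalog with the ability to create new elements, called *nulls*. A database and a rule set entail a Boolean conjunctive query (BCQ) exactly when a finite sequence of rule applications produces a match of the query. Such a *derivation* is a proof of the query, and one can ask about both its shape and its length.

Shape matters because it can guarantee decidability. A *greedy* derivation builds a tree decomposition of its result as it goes. The class **gbts** consists of the rule sets whose derivations are all greedy, and it contains the guarded and weakly frontier-guarded rule sets [5, 18]. Lyon and Rudolph [15] turn greediness into a normal form. Their class **wgbts** asks only that each derivable instance have some greedy derivation, which they seek by permuting steps and substituting applications of a helper rule. Their classes **cdgs** and **wcdgs** ask that derivation graphs [4] be reducible to cycle-free graphs.

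How far can this approach be pushed? One might hope that better helper rules, or further reduction operations, would bring short proofs into a tree-like normal form that is still short. We show that this fails, even for a polynomial-time query and even if the whole rule set may be replaced. The relevant parameter is the *null width* of a derivation, which is essentially the treewidth of its result after all constants are deleted. Our contributions are:

1. We prove a trade-off between length and null width for arbitrary rule sets, in terms of the existential pebble game (Theorem 1).
2. We obtain a dichotomy for non-colourability by a finite template. Either Datalog expresses the query, or rule sets from the four classes above need length $2^{\Omega(n)}$ for infinitely many $n$, which matches exhaustive search (Theorem 2 and Proposition 2).
3. We give a **bts** rule set with proofs of quadratic length that no sound helper rules can turn into greedy proofs of subexponential length (Corollary 1).
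4. We show that the exponent of the null width in the trade-off is optimal up to a constant factor (Theorem 4).

For unsolvability of linear equations modulo 2 in $n$ unknowns, the worst-case bounds are as follows. Lower bounds hold for every rule set expressing the query, and upper bounds for a suitable one.

| Null width allowed | Length of derivations |
|---|---|
| $0$ (Datalog) | query not expressible [11] |
| $O(1)$, as in **gbts**, **wgbts**, **cdgs**, **wcdgs** | $2^{\Theta(n)}$ |
| $n^{o(1)}$ | at least $2^{n^{1-o(1)}}$ |
| $O(n^{\varepsilon})$ for fixed $\varepsilon>0$ | $O(n^4)$ |
| unrestricted | $O(n^2)$, within **bts** |

The closest earlier results are the pebble-game bounds for Datalog [11, 14], which cover derivations without nulls, and the size–width relation for tree-like resolution [7]; see [1] for the link between resolution width and pebbles. Short derivations of existential rules have been studied under the name *polynomial witness property* [13]. We know of no earlier superpolynomial bound that applies to all **gbts** rule sets expressing a given polynomial-time query. Our databases carry no order or negation. With both, weakly guarded rules capture exponential time by simulating machines [12], and we claim nothing about that setting.

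Section 2 fixes notation. Section 3 presents the trade-off, Section 4 applies it, and Section 5 concludes. Proofs are in the appendices.

## 2 Preliminaries

**Rules and models.** An *instance* is a set of atoms over constants and nulls. A *database* is a finite instance without nulls. We write $\mathrm{Con}(A)$ and $\mathrm{Nul}(A)$ for the constants and nulls of $A$. Homomorphisms fix constants, and conjunctions are treated as sets of atoms. A *rule* has the form $\varphi(\mathbf x,\mathbf y)\to\exists\mathbf z\,\psi(\mathbf y,\mathbf z)$, with *body* $\varphi$, *head* $\psi$ and *frontier* $\mathbf y$. Rule sets are finite.

A model of $(\mathcal D,\mathcal R)$ is an instance that contains $\mathcal D$ and satisfies $\mathcal R$. It is *universal* if it maps homomorphically into every model. We write $(\mathcal D,\mathcal R)\models q$ if the BCQ $q$ maps into every model. A rule set is **bts** if, with every database, it has a universal model of finite treewidth. Throughout, $r\ge1$ bounds the number of variables in each rule and in the query.

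**Derivations.** A *derivation* of length $\ell$ starts from a database $\mathcal I_0=\mathcal D$. Step $i$ picks a rule and a homomorphism $h_i$ from its body to $\mathcal I_{i-1}$. It sets $\mathcal I_i=\mathcal I_{i-1}\cup E_i$, where $E_i$ is the image of the head, with fresh nulls for the existential variables. These nulls are *born* at step $i$. The other nulls of $E_i$ are its *frontier nulls*. The derivation is a *proof of $q$* if $q$ maps into $\mathcal I_\ell$. A proof exists iff $(\mathcal D,\mathcal R)\models q$.

**Greediness.** A derivation is *greedy* if the frontier nulls of each step $i$, if there are any, occur together in some $E_j$ with $j<i$. A rule set is **gbts** if all its derivations are greedy. It is **wgbts** if every instance derivable from a database has a greedy derivation from that database.

**Derivation graphs.** The *derivation graph* [4, 15] has nodes $0,\dots,\ell$. Node $0$ carries $\mathcal D$, and node $i\ge 1$ carries $\mathcal I_i\setminus\mathcal I_{i-1}$. If $h_j$ sends a body atom with frontier variables to an atom of node $i$, there is an arc $(i,j)$, labelled by the nulls among the images of those variables. There are three reduction operations:

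- (ar) deletes an arc with an empty label.
- (tr) deletes a null from a label if another arc into the same node also carries it.
- (cr) replaces two arcs into $j$ by one arc carrying both labels, from a node $i<j$ that contains these nulls.

Parallel arcs are always merged by uniting their labels. We call a derivation *reducible* if its graph can be reduced to one without undirected cycles. The classes **cdgs** and **wcdgs** are defined like **gbts** and **wgbts**, with "reducible" in place of "greedy".

**Colourings and strategies.** Fix a finite input signature with predicates of positive arity. A *template* $\mathcal H$ is a nonempty input database. A *partial colouring* of $\mathcal D$ is a partial map $\beta$ from $\mathrm{Con}(\mathcal D)$ to $\mathrm{Con}(\mathcal H)$ that sends each atom of $\mathcal D$ over $\operatorname{dom}\beta$ to an atom of $\mathcal H$. A total one is an *$\mathcal H$-colouring*.

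A *$w$-strategy* from $\mathcal D$ to $\mathcal H$ is a nonempty family of partial colourings with domains of size at most $w$. It must be closed under restriction, and each member with a smaller domain must extend, within the family, to any given constant of $\mathcal D$. These are Duplicator's winning strategies in the existential $w$-pebble game [14].

A pair $(\mathcal R,q)$ *expresses non-$\mathcal H$-colourability* if, for all input databases $\mathcal D$, we have $(\mathcal D,\mathcal R)\models q$ iff $\mathcal D$ has no $\mathcal H$-colouring. Both $\mathcal R$ and $q$ may use auxiliary predicates and constants. Input databases and templates are always renamed to avoid these constants.

## 3 Length versus Width

We first isolate what greedy and reducible derivations have in common.

**Definition 1 (Null Width).** A *null decomposition* of a finite instance is a finite tree whose nodes carry sets of nulls, called bags. The nulls of each atom must lie in a common bag, and the bags containing a given null must be connected. The *null width* of the instance is the least possible size of a largest bag. The null width of a derivation is that of its final instance. A rule set is *narrow* if one constant bounds the null width of all its derivations from all databases.

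**Proposition 1.**

1. *Greedy derivations and reducible derivations have null width at most $r$. Hence all **gbts**, **wgbts**, **cdgs** and **wcdgs** rule sets are narrow.*
2. *A rule set is narrow whenever, for each database, the instances derivable from it have bounded treewidth.*

The condition in item 2 is called **bts** in [18], and it is stronger than the universal-model condition used here. Any system of reduction operations that certifies this condition, whatever its operations are, accepts only narrow rule sets.

Our main result places no restriction on the rule set.

**Theorem 1 (Trade-off).** *For each rule set $\mathcal R$ and BCQ $q$ there is a constant $c$ with the following property. Let $\mathcal H$ be a template with $m$ constants such that $(\mathcal H,\mathcal R)\not\models q$, and suppose there is a $w$-strategy from $\mathcal D$ to $\mathcal H$. Then every proof of $q$ from $\mathcal D$, of length $\ell$ and null width $k$, satisfies*
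$$w\ \le\ c\,(k+m)^r\log_2(\ell+2).$$

To explain the argument, fix a model $\mathcal M$ of $(\mathcal H,\mathcal R)$ in which $q$ fails, and a $w$-strategy $\mathcal F$. Fix also a proof of $q$ with steps $1,\dots,N$ and result $\mathcal I$. If $\mathcal D$ had an $\mathcal H$-colouring, we could copy the proof into $\mathcal M$ step by step and find $q$ there. With only a strategy, the copying must break down somewhere. We search for the step responsible and find that there is none.

The *time* of an atom of $\mathcal I$ is the least $i$ such that it belongs to $\mathcal I_i$. The time of a set of atoms is the largest time of a member, and $0$ for the empty set. A set $A\subseteq\mathcal I$ is *small* if it is a homomorphic image of a subset of a rule body or of $q$. Subsets of small sets are small, and a small set contains at most $r$ constants of $\mathcal D$.

A *test* is a pair $(A,\gamma)$, where $A$ is small and $\gamma\in\mathcal F$ is defined on the constants of $\mathcal D$ in $A$. Let $\sigma$ be a partial map from the nulls of $\mathcal I$ to the terms of $\mathcal M$. The test *holds under $\sigma$* if some homomorphism from $\gamma(A)$ to $\mathcal M$ agrees with $\sigma$ wherever both are defined. Otherwise it *fails*.

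**Definition 2 (Blame).** Call $\beta\in\mathcal F$ *roomy* if $|\operatorname{dom}\beta|\le w-r$. For roomy $\beta$, let $\mathrm{bl}_\beta(\sigma)$ be the least time of a set $A$ such that some test $(A,\gamma)$ with $\gamma\supseteq\beta$ fails under $\sigma$.

This number lies in $\{1,\dots,N\}$. Indeed, $\beta$ can be extended to the constants of a match of $q$, which gives a failing test. Tests of time $0$ hold, because there $\gamma(A)\subseteq\mathcal H\subseteq\mathcal M$.

For a set $U$ of steps, let $\partial U$ be the set of nulls that occur both in some $E_i$ with $i\in U$ and in some $E_j$ with $j\notin U$. Order all nulls by birth, breaking ties in a fixed way.

**Definition 3 (Guilt).** Let $\beta$ be roomy. The set $U$ and its complement play the following game. The nulls of $\partial U$ receive values in $\mathcal M$ in order, each chosen by the side on which the null is born. If $\sigma$ is the resulting map, the side containing the step $\mathrm{bl}_\beta(\sigma)$ loses. We call $U$ *innocent* under $\beta$ if it has a winning strategy, and *guilty* otherwise.

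The game has finitely many moves, so it is determined. Hence exactly one of $U$ and its complement is guilty. Three further properties drive the proof.

**Lemma 1 (Partition Lemma).** *Under a roomy $\beta$, every partition of the steps has a guilty part.*

**Lemma 2.** *If $\beta$ is roomy and defined on the constants of $\mathcal D$ in $E_i$, then $\{i\}$ is innocent under $\beta$.*

Extending $\beta$ may shift the guilt elsewhere. The next lemma prevents this at a cost that does not depend on $N$.

**Lemma 3 (Freezing Lemma).** *There is a constant $c_0$, depending only on $\mathcal R$ and $q$, with the following property. For every set $X$ of nulls, each $\beta\in\mathcal F$ has an extension $\beta'\in\mathcal F$ by at most $c_0(|X|+m)^r$ constants such that every $U$ with $\partial U\subseteq X$ has the same status under all roomy extensions of $\beta'$.*

We now visit a central bag of a decomposition, freeze it, and move into a guilty branch. The remaining tree halves each time but can never become empty. So the pebbles must run out within logarithmically many rounds, which gives Theorem 1.

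Orienting separations in this way is borrowed from the tangles of Robertson and Seymour [17]. Fixing optimal witnesses along a binary search is in the spirit of local-search arguments in bounded arithmetic [10]. The game in Definition 3 is what allows the decomposition to be unrelated to the order of the steps.

## 4 Constraint Queries

Greedy rule sets can express non-colourability for every template, by using nulls as the nodes of a search tree. This way of simulating case distinctions is familiar (see, e.g., [9]).

**Proposition 2.** *For every template $\mathcal H$, non-$\mathcal H$-colourability is expressed by a rule set that is both **gbts** and **cdgs**. It has proofs of length $2^{O(n)}$ from all non-colourable databases with $n$ constants.*

For the lower bound we use a known consequence of the Barto–Kozik theorem [6]: templates of sublinear width have bounded width. See [2, Section 3.1] and [3], together with [11, 14] for the equivalence of bounded width and Datalog. We need it in the following form.

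**Fact 1.** *If non-$\mathcal H$-colourability is not expressible in Datalog, there is an $\varepsilon>0$ such that, for infinitely many $n$, some non-colourable database with $n$ constants has a $\lceil\varepsilon n\rceil$-strategy to $\mathcal H$.*

**Theorem 2 (Dichotomy).** *Let $\mathcal H$ be a template.*

1. *If non-$\mathcal H$-colourability is expressible in Datalog, a **gbts** rule set expresses it with proofs of polynomial length.*
2. *Otherwise there is an infinite family of non-colourable databases with the following property. For every fixed $(\mathcal R,q)$ with $(\mathcal H,\mathcal R)\not\models q$, all greedy or reducible proofs of $q$ from a member with $n$ constants have length $2^{\Omega(n)}$. If $\mathcal R$ is narrow, this holds for all proofs.*

The hypothesis in item 2 holds for every pair that expresses the query, because $\mathcal H$ is $\mathcal H$-colourable.

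We next show that the cause can be the shape of the proofs alone. Read $\mathit{add}(x,y,z)$ as $x+y+z=0$ and $\mathit{one}(x)$ as $x=1$, over $\mathbb F_2$. Let $\mathcal H_\oplus$ consist of the true atoms over $\{0,1\}$. An input database is then a system of linear equations, and its $\mathcal H_\oplus$-colourings are its solutions. Let $\mathcal R_\oplus$ consist of the rules

$$
\begin{aligned}
\rho_1&:\ \mathit{add}(x,y,z)\to \mathit{add}(y,x,z)\land \mathit{add}(y,z,x)\land \mathit{el}(x)\\
\rho_2&:\ \mathit{one}(x)\to \mathit{el}(x)\\
\rho_3&:\ \mathit{el}(x)\land \mathit{el}(y)\to\exists z\ \mathit{add}(x,y,z)\\
\rho_4&:\ \mathit{add}(x,y,u)\land \mathit{add}(u,z,v)\land \mathit{add}(y,z,t)\to \mathit{add}(x,t,v)\\
\rho_5&:\ \mathit{one}(x)\land \mathit{one}(y)\land \mathit{add}(x,x,z)\to \mathit{add}(x,y,z)
\end{aligned}
$$

and let $q_\oplus=\exists x\,(\mathit{one}(x)\land \mathit{add}(x,x,x))$. Rule $\rho_3$ names the sum of any two terms, however far apart they were created. This is where greediness is lost.

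**Proposition 3.** *The pair $(\mathcal R_\oplus,q_\oplus)$ expresses unsolvability, with proofs of length $O(n^2)$ for systems in $n$ unknowns. With every database, $\mathcal R_\oplus$ has a finite universal model, so it is **bts**.*

The hard inputs are Tseitin's parity systems on expanders [7, 19]. For them we do not need Fact 1.

**Theorem 3.** *For infinitely many $n$ there is an unsolvable system $\mathcal D_n$, with $n$ unknowns and at most $n$ equations, such that the following holds. For every fixed $(\mathcal R,q)$ with $(\mathcal H_\oplus,\mathcal R)\not\models q$, each proof of $q$ from $\mathcal D_n$ of length $\ell$ and null width $k$ satisfies*
$$(k+2)^r\log_2(\ell+2)=\Omega(n).$$

This separates **bts** exponentially from **wgbts** and **wcdgs**. It also limits what helper rules can do.

**Corollary 1.** *Let $\mathcal R\supseteq\mathcal R_\oplus$ be any rule set such that $(\mathcal R,q_\oplus)$ still expresses unsolvability. Then $q_\oplus$ has proofs of length $O(n^2)$ from $\mathcal D_n$, but all greedy or reducible proofs have length $2^{\Omega(n)}$. For a suitable such $\mathcal R$, every unsolvable system has a greedy proof of length $2^{O(n)}$.*

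By Theorem 3, proofs of polynomial length need null width $\Omega((n/\log n)^{1/r})$. The exponent $1/r$ has the right order.

**Theorem 4.** *For every integer $d\ge1$, unsolvability is expressed by a pair with $r=6d+1$ under which every unsolvable system in $n$ unknowns has a proof of length $O(n^4)$ and null width $O(n^{2/d})$.*

## 5 Conclusion

On constraint queries beyond Datalog, greedy and reducible derivations do no better than exhaustive search, up to a constant factor in the exponent. This remains true for every criterion that bounds the treewidth of all derivable instances. Asking only for some universal model of finite treewidth is different: it admits quadratic proofs for linear equations.

Two questions remain open here. One is the exact exponent of the null width in Theorem 1 as a function of $r$. The other is which homomorphism-closed queries, beyond those given by a finite template, have greedy proofs of polynomial length.

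## A Proofs for Section 3

**Proof of Proposition 1.** (1) For a greedy derivation, take an empty root bag and the bags $\mathrm{Nul}(E_i)$. Attach each bag to an earlier one that contains its frontier nulls. A bag containing a null $x$ either belongs to the birth step of $x$ or has an earlier neighbour containing $x$. So the bags containing $x$ are connected.

For a reducible derivation, use the nulls carried by each node as its bag. The following hold in the derivation graph and are preserved by all three operations:

- Arcs lead from earlier to later nodes.
- Each label is contained in the bag of the arc's source.
- Each frontier null of step $j$ is in the label of an arc into $j$.

Connectedness follows as before. Joining the components of the final forest gives a null decomposition. In both cases the bags have size at most $r$.

(2) We use the critical database [16]. Let $\mathcal D_*$ contain all atoms over the predicates and constants of $\mathcal R$ and one further constant $*$. Given any derivation, replace every constant not in $\mathcal R$ by $*$. The same steps then form a derivation from $\mathcal D_*$, in which the same sets of nulls occur together in atoms. Restricting a tree decomposition of its result to the nulls gives a null decomposition of the original result. Thus the treewidth bound for $\mathcal D_*$ serves for all databases. ∎

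**Proof of Lemma 1.** Suppose that all parts $U_1,\dots,U_p$ are innocent. The set $X=\bigcup_j\partial U_j$ consists of the nulls that occur in steps of at least two parts. A null of $X$ born in $U_j$ therefore lies in $\partial U_j$.

Define $\sigma$ on $X$ in order of birth. The value of a null born in $U_j$ is chosen by the winning strategy of $U_j$, given the earlier values on $\partial U_j$. Each restriction $\sigma_j=\sigma|_{\partial U_j}$ is then a play of that strategy, so
$$\mathrm{bl}_\beta(\sigma_j)\notin U_j\qquad\text{for all } j.\tag{1}$$

Let the test $(A,\gamma)$ attain $i=\mathrm{bl}_\beta(\sigma)$. Put $A_0=A\cap\mathcal D$, and let $A_j$ consist of the atoms of $A$ with time in $U_j$. An atom of time $t\ge1$ lies in $E_t$, so different sets $A_j$ share only nulls from $X$. If all tests $(A_j,\gamma)$ held under $\sigma$, their homomorphisms would combine and $(A,\gamma)$ would hold. So some $(A_j,\gamma)$ fails, and necessarily $j\ge1$. By minimality of $i$, the time of $A_j$ is $i$. Hence $i\in U_j$.

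Since $\mathrm{Nul}(A_j)\cap X\subseteq\partial U_j$, this test also fails under $\sigma_j$. Thus $\mathrm{bl}_\beta(\sigma_j)\le i$. Conversely, every test that fails under $\sigma_j$ fails under $\sigma$. So $\mathrm{bl}_\beta(\sigma_j)=i\in U_j$, contradicting (1). ∎

**Proof of Lemma 2.** The set $\partial\{i\}$ consists of all frontier nulls of step $i$, followed by some nulls born at step $i$. The opponent therefore moves first and chooses a map $\sigma_0$ on the frontier nulls.

*Case 1: $\sigma_0$ extends to a homomorphism from $\beta(E_i)$ to $\mathcal M$.* Play according to this homomorphism, and let $\sigma$ be the outcome. Suppose that $\mathrm{bl}_\beta(\sigma)=i$, attained by $(A,\gamma)$. Split $A$ into the atoms $A'$ of time $i$ and the earlier atoms $A''$. The test $(A',\gamma)$ holds because $\gamma(A')\subseteq\beta(E_i)$. The test $(A'',\gamma)$ holds by minimality. The two sets share only frontier nulls, on which $\sigma$ is defined. So $(A,\gamma)$ holds, a contradiction.

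*Case 2: there is no such extension.* Play arbitrarily. Let $B$ be the image of the rule body under $h_i$, and extend $\beta$ to some $\gamma\in\mathcal F$ for which $(B,\gamma)$ is a test. Suppose it held under $\sigma_0$, by a homomorphism $f$. Then $f\circ\gamma\circ h_i$ would map the body into $\mathcal M$. As $\mathcal M$ satisfies the rule, $\sigma_0$ would extend to $\beta(E_i)$. So the test fails under $\sigma_0$ and under every extension of $\sigma_0$. The blame is then at most the time of $B$, which is less than $i$. ∎

**Proof of Lemma 3.** The *pattern* of a test $(A,\gamma)$ is the set $\gamma(A)$, up to renaming the nulls outside $X$. When $\operatorname{dom}\sigma\subseteq X$, the pattern determines whether the test holds under $\sigma$.

Let $C$ be the set of constants of $\mathcal R$ and $q$, and let $b$ be the number of subsets of rule bodies and of $q$. A pattern arises from one of these subsets by sending each variable to $X$, to $\mathrm{Con}(\mathcal H)$, to $C$, or to one of $r$ further nulls. So the number of patterns is at most
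$$P=b\,(|X|+m+|C|+r)^r.$$

For a pattern $\pi$, let $t_\beta(\pi)$ be the least time of $A$ over all tests $(A,\gamma)$ with pattern $\pi$ and $\gamma\supseteq\beta$. Put $t_\beta(\pi)=\infty$ if there is no such test. This value cannot decrease when $\beta$ is extended.

Treat the patterns one after another. If $t_\beta(\pi)=\infty$ for the current $\beta$, do nothing. Otherwise take a test $(A,\gamma)$ attaining it, and add to $\beta$ the values of $\gamma$ on the constants of $\mathcal D$ in $A$. The result is a restriction of $\gamma$, so it lies in $\mathcal F$. For each later extension $\beta''\in\mathcal F$, the pair $(A,\beta'')$ is a test with pattern $\pi$. In either case the value for $\pi$ never changes again.

The final colouring $\beta'$ has at most $rP\le c_0(|X|+m)^r$ new constants. For $\operatorname{dom}\sigma\subseteq X$, the blame of $\sigma$ is the least value of a pattern that fails under $\sigma$. It is therefore the same under all roomy extensions of $\beta'$, and so is the game of every $U$ with $\partial U\subseteq X$. ∎

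The last ingredient is a decomposition that covers whole steps. Following [4], divide each head into *pieces*: the classes of the least equivalence relation that relates atoms sharing an existential variable.

**Lemma 4.** *Suppose that every head is a single piece. A derivation with $N$ steps and null width $k$ has a null decomposition with at most $(r+1)N+1$ nodes and bags of size at most $rk$, in which each step $i$ has its own node whose bag contains $\mathrm{Nul}(E_i)$.*

*Proof.* Start from bags $Y_t$ of size at most $k$. Contract edges as long as one endpoint's bag is contained in the other's. After rooting the tree, each non-root node is the topmost occurrence of some null. So there are at most $rN+1$ nodes.

Let $T_x$ be the subtree of nodes containing the null $x$. For each step $i$ that creates nulls, let $T^i$ be the union of the $T_x$ over the nulls $x$ born at step $i$. As the head is a piece, $T^i$ is connected and meets $T_y$ for every $y\in\mathrm{Nul}(E_i)$. Add $\mathrm{Nul}(E_i)$ to all bags in $T^i$.

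Each new bag is a union of at most $k$ sets $\mathrm{Nul}(E_i)$, so it has size at most $rk$. The nodes containing $y$ are now $T_y$ together with connected sets that meet $T_y$, so they are connected.

If step $i$ creates no null, then $E_i$ is a single atom. Thus every $\mathrm{Nul}(E_i)$ lies in some bag. Attach to that bag a new leaf with bag $\mathrm{Nul}(E_i)$, and make it the node of step $i$. ∎

**Proof of Theorem 1.** Replace each rule by one rule for each piece of its head, keeping the body. This preserves the models and the bound $r$. The given proof becomes a proof with the same result and $N\le s\ell$ steps, where $s$ is the largest number of atoms in a head. If $N=0$, the observation after Definition 2 shows that no colouring is roomy, so $w<r$. Assume $N\ge1$.

Take the tree $T$ and bags $X_t$ from Lemma 4. For adjacent nodes $t$ and $u$, let $U(t,u)$ be the set of steps whose nodes lie on $u$'s side of the edge. Then $U(u,t)$ is its complement, and $\partial U(t,u)\subseteq X_t$. Put $L=\lfloor\log_2|T|\rfloor+1$, and suppose for a contradiction that
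$$w\ \ge\ r+L\,\bigl(r+c_0(rk+m)^r\bigr).\tag{2}$$

We maintain a colouring $\beta\in\mathcal F$ and a nonempty subtree $S$ with the following invariant:

> For each edge from a node $u\notin S$ to a node $t\in S$, the set $U(u,t)$ is guilty under all roomy extensions of $\beta$.

Initially $\beta=\emptyset$ and $S=T$. We perform $L$ rounds, each as follows.

1. Choose $t\in S$ such that every component of $S-t$ has at most $|S|/2$ nodes.
2. If $t$ is the node of a step $i$, extend $\beta$ to the at most $r$ constants of $\mathcal D$ in $E_i$.
3. Extend $\beta$ by Lemma 3 with $X=X_t$.

By (2), $\beta$ stays roomy during all $L$ rounds. The sets $U(t,u)$ for the neighbours $u$ of $t$, together with $\{i\}$ if it is present, partition the steps. By Lemmas 1 and 2, some $U(t,u)$ is guilty. By Lemma 3, it remains guilty under all roomy extensions.

If $u\notin S$, the invariant would make the complement $U(u,t)$ guilty too, which is impossible. So $u\in S$. We end the round by replacing $S$ with the component of $S-t$ that contains $u$. This preserves the invariant.

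After $L$ rounds, $S$ is nonempty and has at most $|T|/2^L<1$ nodes. So (2) is false. Since $|T|\le(r+1)s\ell+1$ and $m\ge1$, the theorem follows. ∎

## B Proofs for Section 4

**Proof of Proposition 2.** Number the constants of $\mathcal H$ as $1,\dots,m$, and let $\mathbf v=(v_1,\dots,v_m)$. Take the following rules, for all input predicates $p$ and all indices:

$$
\begin{aligned}
p(x_1,\dots,x_a)&\to \mathit{dom}(x_s)\\
\mathit{dom}(x)&\to\exists u\,(\mathit{root}(u)\land \mathit{node}(u))\\
\mathit{node}(u)\land \mathit{dom}(x)&\to\exists\mathbf v\,\bigl(\mathit{split}(u,\mathbf v)\land\textstyle\bigwedge_j(\mathit{node}(v_j)\land \mathit{col}_j(v_j,x))\bigr)\\
\mathit{split}(u,\mathbf v)\land \mathit{col}_i(u,x)&\to \mathit{col}_i(v_j,x)\\
p(x_1,\dots,x_a)\land\textstyle\bigwedge_s \mathit{col}_{j_s}(u,x_s)&\to \mathit{dead}(u)\qquad\text{if }p(j_1,\dots,j_a)\notin\mathcal H\\
\mathit{split}(u,\mathbf v)\land\textstyle\bigwedge_j \mathit{dead}(v_j)&\to \mathit{dead}(u).
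\end{aligned}
$$

The query is $\exists u\,(\mathit{root}(u)\land \mathit{dead}(u))$.

From any database, the variables $x$ and $x_s$ are only ever mapped to constants. Each step thus has at most one frontier null, so every derivation is greedy. Using (tr) and (ar), we can leave each node with at most one incoming arc, so every derivation is reducible.

If $\mathcal D$ is not colourable, build a complete $m$-ary tree that splits on one constant per level, and copy the colours downwards. Every leaf becomes dead, and then so does the root. This takes $2^{O(n)}$ steps.

If $f$ is a colouring of $\mathcal D$, take two nulls $g$ and $z$, and add the following atoms to $\mathcal D$:

- $\mathit{root}(g)$, $\mathit{node}(g)$, $\mathit{node}(z)$ and $\mathit{dead}(z)$;
- $\mathit{dom}(c)$, $\mathit{col}_{f(c)}(g,c)$ and $\mathit{col}_j(z,c)$, for all terms $c$ of $\mathcal D$ and all $j$;
- $\mathit{split}(z,z,\dots,z)$, and $\mathit{split}(g,\mathbf v)$ for each $\mathbf v\in\{g,z\}^m$ with exactly one entry $g$.

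The result satisfies every rule and falsifies the query. ∎

**Proof of Theorem 2.** A Datalog program creates no nulls, so it is **gbts**. It derives only polynomially many atoms, which gives item 1.

For item 2, take the databases from Fact 1. Proposition 1, or narrowness, bounds $k$ by a constant. Theorem 1 then gives $\log_2(\ell+2)=\Omega(n)$. ∎

**Lemma 5.** *Let $\mathcal M$ satisfy $\mathcal R_\oplus$ and contain an $\mathit{el}$-atom. There is a map $x\mapsto[x]$ from its $\mathit{el}$-terms onto an $\mathbb F_2$-vector space such that $\mathit{add}(x,y,z)\in\mathcal M$ iff $[x]+[y]+[z]=0$.*

*Proof.* By $\rho_1$, the relation $\mathit{add}$ is fully symmetric and its arguments are $\mathit{el}$-terms. Write $x\sim y$ if $\mathit{add}(x,c,d)$ and $\mathit{add}(y,c,d)$ are equivalent for all $c,d$. Let $[x]$ be the class of $x$.

We claim that $\mathit{add}(a,b,x)$ and $\mathit{add}(a,b,y)$ imply $x\sim y$. Assume $\mathit{add}(x,c,d)$, and use $\rho_3$ to choose $t$ with $\mathit{add}(b,c,t)$. Then $\rho_4$ gives $\mathit{add}(a,t,d)$. Applying $\rho_4$ to $\mathit{add}(y,b,a)$, $\mathit{add}(a,t,d)$ and $\mathit{add}(b,t,c)$ gives $\mathit{add}(y,c,d)$. The converse is symmetric.

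So setting $[x]+[y]=[z]$ whenever $\mathit{add}(x,y,z)$ holds defines a total operation. It is associative by $\rho_4$. By symmetry, it is commutative and satisfies $[x]+[x]+[y]=[y]$. The classes therefore form an abelian group in which every element is its own inverse. ∎

**Proof of Proposition 3.** *Soundness.* Extend a solution along a derivation by giving each null created by $\rho_3$ the value $x+y$. Every derived $\mathit{add}$-atom is then a true equation. A match of $q_\oplus$ would give both $x=1$ and $x=0$.

*Finite universal models.* Let $\mathcal M$ be the universal model produced by a fair chase. If it has no nulls, it is finite. Otherwise apply Lemma 5. Every null was created as a sum of earlier terms, so the vector space is spanned by classes of constants and is finite.

Choose one term from each class. Map every null to the chosen term of its class, and fix the constants. This is a retraction of $\mathcal M$, since nulls occur only in $\mathit{add}$- and $\mathit{el}$-atoms. Its image is a finite universal model.

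*Short proofs.* Write $\mathit{zero}(p)$ for $\mathit{add}(p,p,p)$. By Lemma 5, $\mathcal R_\oplus$ entails the following four rules. Each can thus be simulated in a constant number of steps.

- (a) $\mathit{add}(x,x,o)\land \mathit{el}(y)\to \mathit{add}(y,y,o)$.
- (b) If all columns and the first two rows of a $3\times3$ matrix satisfy $\mathit{add}$, then so does the third row.
- (c) $\mathit{add}(x,y,z)\land \mathit{add}(x,y,p)\land \mathit{add}(p,z,p')\to \mathit{zero}(p')$.
- (d) $\mathit{zero}(p)\land \mathit{zero}(p')\land \mathit{add}(p,p',p'')\to \mathit{zero}(p'')$.

Let $\mathcal D$ be unsolvable, with constants $c_1,\dots,c_n$. It contains some atom $\mathit{one}(e)$, since otherwise the zero assignment solves it. In $O(n)$ steps, derive all $\mathit{el}(c_j)$, create a null $o$ with $\mathit{add}(e,e,o)$, and derive the following atoms with their permutations: $\mathit{zero}(o)$, all $\mathit{add}(c_j,c_j,o)$, and $\mathit{add}(e,c,o)$ for each $\mathit{one}(c)\in\mathcal D$.

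Let $\hat c_j\in\mathbb F_2^n$ be the $j$th unit vector, and let $\hat o=0$. Call the $\mathit{add}$-atoms of $\mathcal D$ and the atoms $\mathit{add}(e,c,o)$ *basic*. With $o$ read as $0$, they form a homogeneous system that has no solution with $e=1$. Hence $\hat e$ is a sum of at most $n$ vectors $\hat x+\hat y+\hat z$ with $\mathit{add}(x,y,z)$ basic.

For $a\in\mathbb F_2^n$, let $a\langle j\rangle$ be $c_j$ if $a_j=1$, and $o$ otherwise. A term $p_n$ *represents* $a$ if the current instance contains terms $p_0=o,p_1,\dots,p_n$ with $\mathit{add}(p_{j-1},a\langle j\rangle,p_j)$ for all $j$. Each $c_j$ represents $\hat c_j$, and $o$ represents $0$. Any vector can be given a representative in $O(n)$ steps. Moreover:

> (∗) If $p,p',p''$ represent $a$, $a'$ and $a''=a+a'$, then $\mathit{add}(p,p',p'')$ can be derived in $O(n)$ steps.

To see this, start from $\mathit{zero}(o)$. For $j=1,\dots,n$, apply (b) to the rows
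$$(p_{j-1},p'_{j-1},p''_{j-1}),\qquad(a\langle j\rangle,a'\langle j\rangle,a''\langle j\rangle),\qquad(p_j,p'_j,p''_j).$$
The middle row is $(o,o,o)$ or a permutation of $(c_j,c_j,o)$, so it is available.

Call a vector *certified* if one of its representatives satisfies $\mathit{zero}$. For a basic atom $\mathit{add}(x,y,z)$, create representatives of $\hat x+\hat y$ and $\hat x+\hat y+\hat z$. Two uses of (∗) and one of (c) certify the latter vector. By (∗) and (d), the sum of two certified vectors can be certified in $O(n)$ steps.

After $O(n^2)$ steps, some representative $p$ of $\hat e$ therefore satisfies $\mathit{zero}(p)$. Finally, (∗) gives $\mathit{add}(p,o,e)$, and (d) gives $\mathit{zero}(e)$. This proves $q_\oplus$. ∎

**Proof of Theorem 3.** By [8], there is an $\alpha>0$ such that, for all large even $\nu$, some cubic graph $G$ on $\nu$ vertices has at least $\alpha|S|$ edges leaving every vertex set $S$ with $|S|\le\nu/2$. Subdivide one edge, and attach a new leaf to the subdividing vertex. Call the result $G'$.

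The unknowns of $\mathcal D_n$ are the $n=3\nu/2+2$ edges of $G'$. Each vertex of degree three contributes an $\mathit{add}$-atom on its edges, and the leaf contributes a $\mathit{one}$-atom on its edge. These $\nu+2$ equations sum to $0=1$.

Let $w=\lceil\alpha\nu/2\rceil-1$. Deleting at most $w$ edges from $G$ leaves a component with more than $\nu/2$ vertices. Otherwise, summing over the components would show that at least $\alpha\nu/2$ edges were deleted. Hence, for $|F|\le w$, the graph $G'-F$ has a unique *large* component containing more than half of the original vertices.

Let $\mathcal F$ contain an assignment with domain $F$, where $|F|\le w$, if it has a total extension that violates exactly one equation, located in the large component of $G'-F$. Flipping the values along a path moves the violation to any other vertex of that component, and changes no value on $F$. We check that $\mathcal F$ is a $w$-strategy.

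- It contains the empty assignment, as the zero assignment violates only the leaf's equation.
- It is closed under restriction, as the large component grows when $F$ shrinks.
- To add an edge $e$ to $F$ when $|F|<w$, move the violation into the large component of $G'-F-e$ and restrict to $F\cup\{e\}$.
- A vertex with all its edges in $F$ lies outside the large component, so its equation is satisfied. Thus all members are partial colourings.

Now apply Theorem 1 with $m=2$. ∎

**Proof of Corollary 1.** The first claim follows from Propositions 1 and 3 and Theorem 3.

For the second, add to $\mathcal R_\oplus$ the rules of Proposition 2 for $\mathcal H_\oplus$ and the rule $\mathit{root}(u)\land \mathit{dead}(u)\to q_\oplus$. The search-tree derivation, followed by this last rule, is greedy and has length $2^{O(n)}$.

If $\mathcal D$ is solvable, the solution extends to the chase of $\mathcal D$ under $\mathcal R_\oplus$. Apply the two-null construction from Proposition 2 to that chase. This gives a model of all the rules in which $q_\oplus$ fails. ∎

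**Proof of Theorem 4.** We simulate $\mathcal R_\oplus$, replacing its nulls by *addresses*, which are $d$-tuples of index nulls. A constant $c$ is represented by the tuple $c^d=(c,\dots,c)$. A memory null $u$ records the last address used and carries the simulated atoms.

For a conjunction $\varphi$, obtain $\varphi^*(u)$ by replacing each variable $x$ with a tuple $\mathbf x$ of $d$ variables, and each atom $p(x_1,\dots,x_a)$ with $p^*(u,\mathbf x_1,\dots,\mathbf x_a)$. The query is $\exists u\,\mathbf x\,(\mathit{one}^*(u,\mathbf x)\land \mathit{add}^*(u,\mathbf x,\mathbf x,\mathbf x))$. The rules are:

1. $\mathit{one}(x)\to\exists u\,i\,(\mathit{idx}(i)\land \mathit{mem}(u,i^d))$.
2. $\mathit{idx}(i)\to\exists j\,(\mathit{idx}(j)\land \mathit{lt}(i,j))$, and transitivity of $\mathit{lt}$.
3. $p(x_1,\dots,x_a)\land \mathit{mem}(u,\mathbf b)\to p^*(u,x_1^d,\dots,x_a^d)$, for $p\in\{\mathit{add},\mathit{one}\}$.
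4. $\varphi^*(u)\to\psi^*(u)$, for each rule $\varphi\to\psi$ among $\rho_1,\rho_2,\rho_4,\rho_5$.
5. For $s=1,\dots,d$, with $\mathbf z=(b_1,\dots,b_{s-1},z_s,\dots,z_d)$:
$$
\begin{aligned}
&\mathit{el}^*(u,\mathbf x)\land \mathit{el}^*(u,\mathbf y)\land \mathit{mem}(u,\mathbf b)\land \mathit{lt}(b_s,z_s)\land\textstyle\bigwedge_{j>s}\mathit{idx}(z_j)\\
&\qquad\to\exists u'\,\bigl(\mathit{next}(u,u')\land \mathit{mem}(u',\mathbf z)\land \mathit{add}^*(u',\mathbf x,\mathbf y,\mathbf z)\bigr).
\end{aligned}
$$
6. $p^*(u,\mathbf t)\land \mathit{next}(u,u')\to p^*(u',\mathbf t)$, for each starred predicate.

No rule has more than $6d+1$ variables.

*Soundness.* Fix a solution of the input and any derivation. The relation $\mathit{lt}$ is contained in the birth order of the nulls. The memory nulls form a forest under $\mathit{next}$, and each has exactly one $\mathit{mem}$-atom. Along each branch, the recorded addresses increase strictly in the lexicographic order.

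For a root $u$, let $f_u$ send each $c^d$ to the value of $c$. When rule 5 creates $u'$ from $u$, obtain $f_{u'}$ by adding $\mathbf z\mapsto f_u(\mathbf x)+f_u(\mathbf y)$ to $f_u$. This is well defined, because $\mathbf z$ exceeds all addresses in $\operatorname{dom}f_u$. By induction on the derivation, every starred atom at $u$ has its tuples in $\operatorname{dom}f_u$, and every $\mathit{add}^*$- or $\mathit{one}^*$-atom at $u$ is a true equation under $f_u$. Hence the query is not proved.

*Length and width.* Given an unsolvable system, take an $\mathcal R_\oplus$-proof of length $\ell=O(n^2)$. Apply rule 1 once. Extend its index null to a transitively closed chain of $K=\lceil(\ell+1)^{1/d}\rceil$ nulls, which provides at least $\ell+1$ addresses. Import the $O(\ell)$ database atoms used by the proof or by the match of the query.

Now simulate the proof step by step. For each application of $\rho_3$, use rule 5 with the next address, and copy the $O(\ell)$ simulated atoms to the new memory null. The total length is $O(K^2+\ell^2)=O(n^4)$.

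Take a path of bags, each containing all index nulls and two consecutive memory nulls, or the only memory null if there is just one. This is a null decomposition, so the null width is at most $K+2=O(n^{2/d})$. ∎
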